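# Avoiding Strict Saddles of Nonconvex–Strongly-Concave Minimax Problems with Only a Lipschitz Gradient: Exact Step-Size Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard saddle-avoidance theorems assume a continuous Hessian or a smooth active manifold. We determine what remains of them when the objective has only a Lipschitz gradient, for noisy gradient descent–ascent (GDA) and its special case, stochastic gradient descent (SGD). We construct a function on $\mathbb R^8$ that is everywhere strongly concave along one fixed direction, yet on which gradient descent converges to a saddle from *every* initial point. This persists almost surely under any martingale noise of finite total variance. Conversely, with Gaussian gradient noise, step sizes $\gamma_k\downarrow0$ guarantee saddle avoidance **if and only if $\sum_k\gamma_k^2=\infty$**, that is, exactly when the Robbins–Monro condition fails. For $\gamma_k\propto k^{-\alpha}$ and saddles with Łojasiewicz exponent $\theta$, the critical value of $\alpha$ is $2\theta/(4\theta-1)$. In particular, every $\alpha\le2/3$ is safe on every semialgebraic problem. Finally, noisy GDA with a constant step finds an $\varepsilon$-Goldstein approximate second-order stationary point in $\mathcal O(\kappa^4\ell^2n^3\varepsilon^{-5})$ gradient calls.

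## 1 Introduction

Our subject is the nonconvex–strongly-concave (NC–SC) problem

$$\min_{x\in\mathbb R^n}P(x),\qquad P(x):=\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$

where $\nabla f$ is $\ell$-Lipschitz and $f(x,\cdot)$ is strongly concave with condition number $\kappa$. The primal function $P$ has a Lipschitz gradient but need not have a Hessian. Taking $f(x,y)=P(x)-\frac12\|y\|^2$ recovers ordinary smooth minimization.

With more smoothness, simple methods avoid strict saddles. This is known for SGD (Pemantle, 1990; Mertikopoulos et al., 2020), randomly initialized gradient descent (Lee et al., 2016; Muşat & Boumal, 2026), perturbed gradient descent (Jin et al., 2017), and two-timescale GDA (Fiez et al., 2021). The standard nonsmooth extensions assume that the objective is smooth along an active manifold (Davis & Drusvyatskiy, 2022; Bianchi et al., 2021; Davis et al., 2021). See also the pathwise Lyapunov–Perron approach of Qiu et al. (2026).

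For functions with only a Lipschitz gradient, Guan & So (2026a) and Lei et al. (2026) studied Goldstein approximate second-order stationary points (SOSPs). Anonymous (2026) computed such points for (1.1) by a smoothed cubic Newton method, SMCN, using $\widetilde{\mathcal O}(\kappa^{8.5}\ell^8n^2\varepsilon^{-9}+\kappa^{6.5}\ell^6n^3\varepsilon^{-7})$ gradients. In the experiments of that paper, GDA stalls near a point where the Hessian does not exist. An experiment cannot distinguish slow escape from permanent capture, so we ask:

> *When the gradient is merely Lipschitz, do GDA and SGD still avoid strict saddles, and exactly how much noise do they need?*

We show that the classical avoidance theorems fail, from every initial point and for all square-summable step sizes. We then find the exact conditions that restore avoidance. Table 1 summarizes the results.

**Table 1:** Saddle avoidance under different regularity assumptions. The exponent $\alpha$ refers to $\gamma_k\propto k^{-\alpha}$.

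| Result | Regularity | Steps | Conclusion |
|---|---|---|---|
| Lee et al. (2016) | $C^2$ | constant, no noise | avoidance from almost every point |
| Pemantle (1990) | $C^3$ | $1/2<\alpha\le1$ | avoidance |
| Bianchi et al. (2021), Davis et al. (2021) | active manifold | square-summable | avoidance |
| **Theorem 4.1** | Lipschitz gradient | constant, no noise | **capture from every point is possible** |
| **Theorem 4.2** | Lipschitz gradient | $\gamma_k\downarrow0$ | **avoidance iff $\sum\gamma_k^2=\infty$** |
| **Corollary 4.1** | Lipschitz gradient, Łojasiewicz | $0<\alpha\le1$ | **avoidance iff $\alpha\le2/3$** |

The closest earlier counterexample is due to Davis & Drusvyatskiy (2022, Section 1.1). There, a nonminimizing critical point of a Moreau envelope attracts a cone. The envelope is strongly convex on that cone, so the point satisfies the Goldstein second-order condition. Our saddles violate that condition by a fixed margin, together attract the whole space, and withstand noise. The stochastic counterexamples of Li (2026) and Li & Hu (2026) concern nondifferentiable objectives. Guan & So (2026b) give finite-horizon lower bounds for deterministic methods, with a function tailored to the queried points.

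## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral, $B(x,r)$ is a closed ball, and $\mathbf e_i$ is a coordinate vector. "$L$-smooth" means having an $L$-Lipschitz gradient. Positive constants $c,C$ may change between lines, and $A\asymp B$ means $cB\le A\le CB$. Differential entropy is denoted by $\mathrm{Ent}$.

### 2.1 Saddles and Second-Order Stationary Points

Let $h$ be $L$-smooth, and let $\mathbb D_h$ be the full-measure set where $\nabla h$ is differentiable. A *limiting Hessian* at $x$ is a limit of $\nabla^2h(x_j)$ with $\mathbb D_h\ni x_j\to x$. Let $\partial^2_\delta h(x)$ be the convex hull of the limiting Hessians at points of $B(x,\delta)$.

**Definition 2.1** (Guan & So, 2026a). A point $x$ is an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP if
$$\|\nabla h(x)\|\le\varepsilon_1,\qquad\min_{\|d\|=1}\max_{A\in\partial_\delta^2h(x)}\langle Ad,d\rangle\ge-\varepsilon_2.$$

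**Definition 2.2.** A critical point $\bar x$ is a *strict saddle* if every limiting Hessian at $\bar x$ has a negative eigenvalue. It is a *uniform saddle* if a single direction $d$ satisfies $\langle Ad,d\rangle<0$ for every limiting Hessian $A$ at $\bar x$.

For $C^2$ functions, both notions reduce to the usual one. Uniform saddles are exactly the critical points that violate the necessary condition of Hiriart-Urruty et al. (1984), on which Definition 2.1 is based. Our avoidance results exclude all strict saddles, while our counterexamples converge to uniform ones.

### 2.2 Descent Near a Strict Saddle

The next lemma is a form of the maximum principle of Bony (1967).

**Lemma 2.1.** *If $\bar x$ is a strict saddle of $h$, there are $\epsilon,r_0>0$ with the following property. For all $z\in B(\bar x,r_0)$ and $0<r\le r_0$, some $a$ with $\|a\|=r$ satisfies $h(z+a)\le h(z)-\epsilon r^2$.*

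*Proof.* Since the Hessians are bounded, there are $\epsilon,r_0$ with $\lambda_{\min}(\nabla^2h)\le-3\epsilon$ on $\mathbb D_h\cap B(\bar x,2r_0)$. It suffices to show that $\phi=h+\epsilon\|\cdot-z\|^2$ has no interior minimizer $x'$ over $B(z,r)$.

Suppose it has one, and put $\psi=\phi+\|\cdot-x'\|^4$. As $p\to0$, the minimizers $x_p$ of $\psi-\langle p,\cdot\rangle$ over the ball tend to $x'$, so $\nabla\psi(x_p)=p$. Lipschitz maps preserve null sets, so $x_p\in\mathbb D_h$ for almost every small $p$. Then $\nabla^2h(x_p)\succeq-(2\epsilon+o(1))I$, a contradiction. □

## 3 Algorithmic Framework

**Assumption 3.1.** (1) Each $f(x,\cdot)$ is $\mu$-strongly concave. (2) $f$ is $\ell$-smooth. (3) $P^\star:=\inf P>-\infty$.

Parts (1) and (2) are always in force; part (3) is used only where stated. Put $\kappa=\ell/\mu$ and $L=(\kappa+1)\ell$.

**Lemma 3.1** (Lin et al., 2020, Lemma 4.3). *The inner maximizer $y^\star(x)$ is $\kappa$-Lipschitz, $P$ is $L$-smooth, and $\nabla P(x)=\nabla_xf(x,y^\star(x))$.*

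**Algorithm 1: Noisy GDA.** Given $(x_0,y_0)$, repeat for $k=0,1,\dots$
$$x_{k+1}=x_k-\gamma_k\big(\nabla_xf(x_k,y_k)+\zeta_k\big),\qquad y_{k+1}=y_k+\ell^{-1}\nabla_yf(x_k,y_k).$$

The steps are deterministic, positive and nonincreasing, with $\sum_k\gamma_k=\infty$. The noise is a square-integrable martingale difference sequence: $\zeta_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E_k\zeta_k=0$, where $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We call the noise *Gaussian* if $\zeta_k\sim N(0,\sigma^2I)$ independently of $\mathcal F_k$, with $\sigma>0$. Write
$$g_k=\nabla P(x_k),\qquad b_k=\nabla_xf(x_k,y_k),\qquad e_k=\ell\|y_k-y^\star(x_k)\|\ \ge\ \|b_k-g_k\|.$$

**Lemma 3.2.** *We have*
$$e_{k+1}\le(1-1/\kappa)e_k+\kappa\ell\|x_{k+1}-x_k\|.\tag{3.1}$$
*If $\gamma_k\le1/(2\kappa^2\ell)$, then*
$$e_{k+1}^2\le\big(1-\tfrac1{2\kappa}\big)e_k^2+4\kappa^3\ell^2\gamma_k^2\big(\|g_k\|^2+\|\zeta_k\|^2\big).\tag{3.2}$$

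*Proof.* The ascent step contracts the distance to $y^\star(x_k)$ by $1-1/\kappa$, which with Lemma 3.1 gives (3.1). Substitute $\|x_{k+1}-x_k\|\le\gamma_k(\|g_k\|+e_k+\|\zeta_k\|)$ and use convexity of the square. □

## 4 Convergence Results

### 4.1 Saddles That Attract Every Initial Point

**Theorem 4.1.** *There are $c_0>0$ and a $1$-smooth $h:\mathbb R^8\to\mathbb R$ with $h(0)=0$, $\nabla h(0)=0$ and*
$$\langle\nabla^2h(x)\mathbf e_8,\mathbf e_8\rangle\le-c_0\qquad\text{for all }x\in\mathbb D_h,$$
*for which the following holds. Let $f$ be any objective with primal function $h$ and $\ell\ge1$. Run Algorithm 1 from any initial point, with $\gamma_0\le c_0/(\kappa^2\ell)$ and*
$$\mathcal V:=\sum_k\gamma_k^2\,\mathbb E\|\zeta_k\|^2<\infty.$$

1. *Almost surely, $x_k$ converges to a uniform saddle of $h$. With a constant step and no noise, the convergence is linear.*
2. *For all $R>0$, $\ \mathbb P\{\sup_k\|x_k\|\ge R\}\le C(\|x_0\|^2+e_0^2+\mathcal V)/R^2$, where $C$ depends only on $\kappa$ and $\ell$.*

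*Proof sketch.* The critical set is a fractal curve along which $h$ is strictly monotone. A point at distance $\varrho$ from the curve can therefore lose height of order $\varrho^2$ by sliding along it. In a suitable Riemannian metric, this sliding steers the point to the side of the ridge $\{\partial_8h=0\}$ where the concave direction pushes it back toward the curve. Fine corrugations of $h$ reproduce this effect in the Euclidean metric. Their phases do not depend on the last coordinate, so they preserve concavity. Appendices A and B contain the proof.

### 4.2 Exact Step-Size Thresholds

We say that Algorithm 1 *avoids* $\bar x$ if $\bar x$ has a neighborhood $U$ such that, almost surely, $x_k\notin U$ for infinitely many $k$. If every point of a set is avoided, a countable subcover shows that almost surely the iterates converge to no point of that set.

**Theorem 4.2.** *Let the noise be Gaussian and $\gamma_k\downarrow0$.*

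1. *If $\sum_k\gamma_k^2=\infty$, then Algorithm 1 avoids every strict saddle of $P$, for every $f$, every dimension and every initial point.*
2. *If $\sum_k\gamma_k^2<\infty$, then for every $\eta\in(0,1)$ there is an $f$ with $n=8$, satisfying all of Assumption 3.1, such that $x_k$ converges to a uniform saddle with probability at least $1-\eta$ whenever $\|x_0\|,\|y_0\|\le1$.*

The threshold moves when the saddle satisfies a gradient inequality. We say that $P$ has *Łojasiewicz exponent* $\theta\in[1/2,1)$ at $\bar x$ if $\|\nabla P(x)\|\ge c|P(x)-P(\bar x)|^\theta$ near $\bar x$.

**Theorem 4.3.** *Let the noise be Gaussian, $\gamma_k=\gamma_0(k+1)^{-\alpha}$ with $0<\alpha\le1$, and $\theta\in[1/2,1)$.*

1. *If $\alpha<\frac{2\theta}{4\theta-1}$, Algorithm 1 avoids every strict saddle with exponent $\theta$.*
2. *If $\alpha>\frac{2\theta}{4\theta-1}$, there is an $f$ with $n=8$, satisfying all of Assumption 3.1, for which $0$ is an isolated critical point of $P$ and a uniform saddle with exponent $\theta$, and $\mathbb P\{x_k\to0\}>0$ from every initial point.*

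The ratio $2\theta/(4\theta-1)$ decreases from $1$ to $2/3$ on $[1/2,1)$ without attaining $2/3$. If $f$ is semialgebraic, so is $P$, and a $C^1$ semialgebraic function has some exponent $\theta<1$ at each critical point (Bolte et al., 2007). This gives the following.

**Corollary 4.1.** *In the setting of Theorem 4.3, avoidance of all strict saddles that have a Łojasiewicz exponent is guaranteed if and only if $\alpha\le2/3$. For these $\alpha$, Algorithm 1 avoids every strict saddle of every semialgebraic problem.*

No genericity or active manifold is assumed.

*Proof sketch.* Near a strict saddle, the free energy $\mathbb EP(x_k)-\frac12\sigma^2\gamma_k\mathrm{Ent}(x_k)$ falls by about $c\gamma_k^2$ or more per step. Staying there thus costs height of order $\sum\gamma_k^2$, and Theorem 4.1 shows that any finite cost can be paid. A Łojasiewicz inequality limits the height still available at time $k$, which changes the threshold. See Appendices B–D.

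### 4.3 Oracle Complexity

The same inequality gives a finite-time guarantee with no inner loop and no curvature estimate.

**Theorem 4.4.** *Suppose that all of Assumption 3.1 holds. Let $\varepsilon_1,\delta>0$, $0<\varepsilon_2\le\ell$ and $\Delta\ge P(x_0)-P^\star+\mu\|y_0-y^\star(x_0)\|^2$. For a small absolute constant $c_1$, use Gaussian noise with*
$$\gamma_k\equiv\gamma=\frac{c_1\varepsilon_2}{\kappa^4\ell^2n},\qquad\sigma^2=\frac{2T}\gamma,\qquad T=c_1\min\Big\{\frac{\varepsilon_1^2}{Ln},\frac{\varepsilon_2\delta^2}{n^2}\Big\}.$$
*If $N\ge2$ and $c_1\gamma\varepsilon_2N\ge\Delta/T+n\log N$, then a uniformly chosen iterate among $x_1,\dots,x_N$ is an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP of $P$ with probability at least $0.9$.*

For a sufficiently small common tolerance $\varepsilon$, this takes $\mathcal O(\kappa^4\ell^2\Delta n^3\varepsilon^{-5})$ gradients. At constant confidence, this improves on the bound for SMCN. We do not claim that it is optimal among all algorithms. For noise injection, however, a polynomial dependence on $n$ is necessary, in contrast with the Lipschitz-Hessian case (Jin et al., 2017).

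**Proposition 4.1.** *For all $n\ge8$ and $\Delta>0$, there is an $f$ with $\ell,\kappa\le C$ and $P(0)-P^\star\le\Delta$ for which the following holds. Start at the origin, with $\gamma_0\le c$ and $\gamma_k^2\mathbb E[\zeta_k\zeta_k^\top]\preceq(r^2/n)I$. With probability at least $1/2$, none of the first $cn\Delta/r^2$ iterates is an $(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein approximate SOSP with $\varepsilon_2<c_0$ and $\delta\le\sqrt\Delta/3$. The constants are absolute.*

This covers perturbations drawn uniformly from a ball of radius $r$ at adaptively chosen times. Both results are proved in Appendix E.

## 5 Conclusion

With only a Lipschitz gradient, negative curvature need not make a saddle unstable. It forces the iterates to lose height in proportion to the injected variance, and this accounts for all three thresholds above. Our positive results use isotropic Gaussian noise in the primal update and exact dual gradients. We leave open other noise models, the boundary case of Theorem 4.3, and whether $2/3$ can be raised for semialgebraic problems.

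## A Construction of the Attracting Saddles

We borrow four classical devices:

- a nonconstant function on a critical arc (Whitney, 1935), obtained from a snowflake embedding (Assouad, 1983) as in Hajłasz (2003);
- the integral form of the regularized distance (David et al., 2019);
- the use of extra coordinates to straighten an arc (Klee, 1955);
- the treatment of a metric through one rank-one term at a time (Nash, 1954).

The parameter $w$ below is needed only for Theorem 4.3(2).

**Proposition A.1.** *There are functions $\hat h,\hat W$ of $(x,w)\in\mathbb R^8\times\mathbb R$ with Lipschitz gradients, and a curve $\bar x:\mathbb R\to\mathbb R^7\times\{0\}$ with closed image and $\bar x(0)=0$, with the following properties. Let $Z=\bar x(\mathbb R)\times\{0\}$, and let $\varrho$ be the distance to $Z$.*

1. *Both functions are $C^\infty$ off $Z$, where $\partial_8^2\hat h\le-c$.*
2. *$\hat W\asymp\varrho^2$, $\ \|\nabla\hat W\|\le C\varrho$, and $\|\nabla_x\hat h\|\asymp\|\nabla\hat h\|\asymp\varrho$.*
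3. *$\langle\nabla_x\hat W,\nabla_x\hat h\rangle\ge c\varrho^2-Cw^2$.*
4. *For all $t$, $\ \hat h(\bar x(t),0)=t$ and $\|x-\bar x(t)\|^2\le C(\varrho^2+|\hat h(x,w)-t|)$.*

### A.1 Coordinates Adapted to a Snowflake Curve

Identify $\mathbb R^6$ with $\mathbb C^3$, index its basis by residues modulo $3$, and set
$$\Gamma(t)=\sum_{j\in\mathbb Z}2^{-j}\big(e^{\mathrm i4^jt}-1\big)\mathbf e_{j\bmod3}.$$
For $t\ne t'$, choose $j$ with $1<4^j|t-t'|\le4$. In $\Gamma(t)-\Gamma(t')$, term $j$ has modulus between $2\sin(1/2)\,2^{-j}$ and $2\cdot2^{-j}$. For $l\ge1$, terms $j+l$ and $j-l$ have total modulus at most $6\cdot2^{-j-l}$. They lie in the same coordinate as term $j$ only when $3\mid l$. Since $2\sin(1/2)-6/7>0.1$,
$$\tfrac1{20}|t-t'|^{1/2}\le\|\Gamma(t)-\Gamma(t')\|\le8|t-t'|^{1/2}.$$

Write $z=(a,u,v,w)\in\mathbb R^6\times\mathbb R^3$. Put $\bar\Gamma(t)=(\Gamma(t),0,0,0)$, $Z=\bar\Gamma(\mathbb R)$ and $\varrho=\operatorname{dist}(\cdot,Z)$. Let $\bar\Gamma(t_z)$ be a point of $Z$ nearest to $z$. The triangle inequality gives
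$$\|z-\bar\Gamma(t)\|\asymp\varrho(z)+|t-t_z|^{1/2}.\tag{A.1}$$

Let $\mathcal S^k$ be the class of $C^\infty$ maps $F$ on $\mathbb R^9\setminus Z$ with $\|D^jF\|\le C_j\varrho^{k-j}$ for all $j\ge0$. Products add the orders, differentiation lowers the order by one, and $u,v,w\in\mathcal S^1$. Define
$$r(z)=\Big(\int_{\mathbb R}\frac{dt}{\|z-\bar\Gamma(t)\|^6}\Big)^{-1/4},\qquad S(z)=r(z)^4\int_{\mathbb R}\frac{t\,dt}{\|z-\bar\Gamma(t)\|^6}.$$
By (A.1),
$$\int|t-t_z|^i\,\|z-\bar\Gamma(t)\|^{-6-j}dt\asymp\varrho^{2i-4-j}\qquad(i\in\{0,1\},\ j\ge0).$$
Differentiate under the integrals. To estimate $S$ at a point $z_0$, first subtract the constant $t_{z_0}$. This yields
$$r\in\mathcal S^1,\qquad r\asymp\varrho,\qquad|S-t_z|\le C\varrho^2,\qquad\nabla S\in\mathcal S^1.\tag{A.2}$$
Moreover, $u\,\partial_ur\ge0$, and both $r$ and $S$ are even in $v$.

Let $\Gamma_\omega$ be the convolution of $\Gamma$ with a fixed smooth, compactly supported probability kernel, rescaled to width $\omega^2$. Derivatives of the kernel integrate to zero, so
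$$\|\Gamma_\omega-\Gamma\|\le C\omega,\qquad\|\partial_t^i\partial_\omega^j\Gamma_\omega\|\le C_{ij}\,\omega^{1-2i-j}\quad(i+j\ge1).$$
For constants $\Lambda,\vartheta>0$, define
$$s=S+\Lambda ru,\qquad q=a-\Gamma_{\vartheta r}(s)\in\mathbb R^6.$$
Then $|s-t_z|=O(\varrho^2)$ and $\nabla s\in\mathcal S^1$. Hence $\|q\|=O(\varrho)$, and the chain rule gives $q\in\mathcal S^1$. Let $\nabla'$ be the gradient in $(a,u)$, and let $J\in\mathcal S^0$ be the $7\times7$ matrix with rows $\nabla's/r,\nabla'q_1,\dots,\nabla'q_6$.

**Lemma A.1.** *For large $\Lambda$ and then small $\vartheta$, we have $\|q\|+|v|+|w|\ge\varrho/4$, and $J^{-1}$ exists and is bounded.*

*Proof.* In this proof $C$ is independent of $\Lambda$ and $\vartheta$. Suppose that $\|a-\Gamma(s)\|+|v|+|w|\le\varrho/2$. Since $\varrho\le\|z-\bar\Gamma(s)\|$ and $|u|\le\varrho$, we get $|u|\ge\varrho/2$ and $\|z-\bar\Gamma(s)\|\le2\varrho$. By (A.1) and (A.2), $\Lambda r|u|=|s-S|\le C\varrho^2$, which is false for large $\Lambda$. The first claim follows because $\|q-(a-\Gamma(s))\|\le C\vartheta\varrho$.

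For large $\Lambda$ we also have $\partial_us\ge\Lambda r-Cr\ge r$. Let dots denote derivatives along a vector $\dot z=(\dot a,\dot u)$. Then
$$|\dot u|\le|\dot s|/r+C_\Lambda\|\dot a\|,\qquad\|\dot a\|\le\|\dot q\|+C\vartheta^{-1}|\dot s|/r+C\vartheta\|\dot z\|.$$
Thus $\|\dot z\|\le C_{\Lambda,\vartheta}\|J\dot z\|+C_\Lambda\vartheta\|\dot z\|$. Take $\vartheta\le1/(2C_\Lambda)$. □

Fix these values of $\Lambda$ and $\vartheta$.

### A.2 A Model with a Variable Metric

A *metric* is a symmetric $7\times7$ matrix field $G\in\mathcal S^0$ with $G\succeq cI$. Call $(h,W)$ *admissible for $G$* if $h-S\in\mathcal S^2$, $W\in\mathcal S^2$, and, for some $c>0$,
$$\begin{gathered}W\ge c\varrho^2,\qquad\partial_v^2h\le-c,\qquad\|\nabla'h\|\ge c\varrho,\\ w^2+\partial_vh\,\partial_vW+\langle\nabla'h,G^{-1}\nabla'W\rangle\ge c\varrho^2.\end{gathered}\tag{A.3}$$

**Lemma A.2.** *Some metric has an admissible pair.*

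*Proof.* For a large constant $K$, put
$$h=s+vq_1-\tfrac K2v^2,\qquad p=q-2Kv\,\mathbf e_1,\qquad W=\tfrac12(\|p\|^2+v^2+w^2).$$
Then $\partial_v^2h\le C-K$, and $W\ge c\varrho^2$ by Lemma A.1. Since $s$ is even in $v$ with bounded second derivatives, $|\partial_vs|\le C|v|$. Therefore, with $C$ independent of $K$,
$$|\partial_vh-p_1-Kv|\le C|v|,\qquad|\partial_vW-v|\le(C+2K)\|p\|.$$
Fix $K\ge C+2$. Young's inequality gives $\partial_vh\,\partial_vW\ge v^2-K'\|p\|^2$ for some $K'$.

Next, $\nabla'h=J^\top(r,v\mathbf e_1)$ and $\nabla'W=J^\top(0,p)$. In particular, $\|\nabla'h\|\ge c\varrho$. Set
$$b=\frac{(K'+1)p-v\mathbf e_1}{r}\in\mathcal S^0,\qquad M=\begin{pmatrix}1+\|b\|^2&b^\top\\b&I\end{pmatrix},\qquad G=J^\top M^{-1}J.$$
The matrix $M$ is bounded and positive definite with determinant one, so $G$ is a metric. Finally,
$$\langle\nabla'h,G^{-1}\nabla'W\rangle=\langle rb+v\mathbf e_1,p\rangle=(K'+1)\|p\|^2.$$
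The last left-hand side in (A.3) is thus at least $2W$. □

### A.3 Removing the Metric

**Lemma A.3.** *Let $G_0$ be a metric, $d\in\mathbb R^7$ a unit vector, and $\lambda\in\mathcal S^0$ a scalar. If $G=G_0+\lambda^2dd^\top$ has an admissible pair, so does $G_0$.*

*Proof.* Choose $\psi\in C_c^\infty((1/2,2))$ with $\sum_j\psi(2^{-j}t)^2=1$ for $t>0$. Then $\lambda^2=\lambda_0^2+\lambda_1^2$, where $\lambda_i=\lambda\sum_{j\equiv i\ (2)}\psi(2^{-j}r)$. Removing the two terms in turn, we may assume that $\lambda$ is supported inside the disjoint shells $\{2^{j-1}<r<2^{j+1}\}$ with $j$ of one parity.

Let $(h,W)$ be admissible for $G$. Write $\langle\xi,\xi'\rangle_0=\langle\xi,G_0^{-1}\xi'\rangle$ and $\nu=\langle d,d\rangle_0$. Decompose, orthogonally for this inner product,
$$\nabla'h=h_\perp+h_d\,d,\qquad\nabla'W=W_\perp+W_d\,d,\qquad h_d,W_d\in\mathcal S^1.$$
The Sherman–Morrison formula gives
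$$\langle\nabla'h,G^{-1}\nabla'W\rangle=\langle h_\perp,W_\perp\rangle_0+\frac{\nu\,h_dW_d}{1+\lambda^2\nu}.\tag{A.4}$$

Put $\chi=\lambda\sqrt{\nu(2+\lambda^2\nu)}/(1+\lambda^2\nu)\in\mathcal S^0$. Then $\sqrt{1-\chi^2}=(1+\lambda^2\nu)^{-1}$, so $\sup|\chi|<1$. Define
$$\Phi(\chi,\varphi)=\chi\sin\varphi,\qquad\Psi(\chi,\varphi)=\int_0^\varphi\Big(\frac{\sqrt{1-\chi^2}}{1+\chi\cos t}-1\Big)dt.$$
Both functions are smooth, are $2\pi$-periodic in $\varphi$, and vanish when $\chi=0$. They satisfy
$$(1+\partial_\varphi\Phi)(1+\partial_\varphi\Psi)=(1+\lambda^2\nu)^{-1}.\tag{A.5}$$

For small $\eta>0$, use the phase $\varphi=\langle d,(a,u)\rangle/(\eta2^j)$ on shell $j$, and set
$$\tilde h=h+\eta2^jh_d\,\Phi(\chi,\varphi),\qquad\tilde W=W+\eta2^jW_d\,\Psi(\chi,\varphi).$$
Leave the functions unchanged off the shells. Since $2^j\asymp\varrho$ on shell $j$, the corrections lie in $\mathcal S^2$ for each fixed $\eta$.

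The phase does not depend on $v$. Hence the corrections are $O(\eta\varrho^2)$, their first $v$-derivatives are $O(\eta\varrho)$, and their second $v$-derivatives are $O(\eta)$. Also,
$$\nabla'\tilde h=h_\perp+(1+\partial_\varphi\Phi)h_dd+O(\eta\varrho),\qquad\nabla'\tilde W=W_\perp+(1+\partial_\varphi\Psi)W_dd+O(\eta\varrho).$$
By (A.4) and (A.5),
$$\langle\nabla'\tilde h,\nabla'\tilde W\rangle_0=\langle\nabla'h,G^{-1}\nabla'W\rangle+O(\eta\varrho^2).$$
Finally, $1+\partial_\varphi\Phi\ge1-\sup|\chi|>0$. All four inequalities in (A.3) therefore hold for $G_0$ when $\eta$ is small. □

*Proof of Proposition A.1.* Take $G$ from Lemma A.2. For small $\tau>0$, the values of $G-\tau I$ lie in a compact set of positive definite matrices.

Every positive definite $A_0$ is the sum of a basis of the symmetric matrices consisting of rank-one positive semidefinite matrices. To see this, take any such basis and apply the congruence that carries its sum to $A_0$. Matrices near $A_0$ have positive coordinates in this basis. A finite cover and a smooth partition of unity of the form $\sum\psi_l^2=1$ now give a finite decomposition
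$$G=\tau I+\sum_i\lambda_i^2d_id_i^\top,$$
with constant unit vectors $d_i$ and $\lambda_i\in\mathcal S^0$. Repeated use of Lemma A.3 yields a pair $(h,W)$ admissible for $\tau I$.

Extend the pair to $Z$ by $h(\bar\Gamma(t))=t$ and $W=0$. By (A.2), $|h-t_z|\le C\varrho^2$. With (A.1), this gives
$$|h(z)-t|\le C\|z-\bar\Gamma(t)\|^2\le C'\big(\varrho^2+|h(z)-t|\big).$$
Thus $h$ is differentiable on $Z$ with zero gradient, and so is $W$.

The gradients are Lipschitz. On a segment that misses $Z$, use the bounded Hessians. On a segment that meets $Z$, use the bound $C\varrho$ on the gradients at both endpoints.

Finally, pass to the coordinates $x=(\sqrt\tau\,a,\sqrt\tau\,u,v)$. Distances change by bounded factors, and the last inequality in (A.3) becomes property 3. □

## B Proofs of the Capture Results

### B.1 Proof of Theorem 4.1

Take positive multiples $h,W$ of $\hat h(\cdot,0),\hat W(\cdot,0)$, and reparametrize the curve, so that $h$ is $1$-smooth and
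$$\langle\nabla W,\nabla h\rangle\ge\|\nabla h\|^2,\qquad\|\nabla W\|\le C\|\nabla h\|,\qquad W\asymp\|\nabla h\|^2,$$
$$\|x-\bar x(t)\|^2\le C\big(W(x)+|h(x)-t|\big).\tag{B.1}$$
Each line parallel to $\mathbf e_8$ meets the curve at most once. Hence $h$ is uniformly strongly concave on all such lines. This gives the Hessian bound, and it makes every critical point a uniform saddle.

For small $c_0$, smoothness of $W$ and Young's inequality give an absolute constant $C_1$ with
$$\mathbb E_kW(x_{k+1})\le W(x_k)-\tfrac12\gamma_k\|g_k\|^2+C_1\gamma_ke_k^2+C_1\gamma_k^2\mathbb E_k\|\zeta_k\|^2.$$
Set $U_k=W(x_k)+2(C_1+1)\kappa\gamma_ke_k^2$. From now on constants may depend on $\kappa$ and $\ell$. By (3.2) and $\kappa^4\ell^2\gamma_k^2\le c_0^2$, after decreasing $c_0$,
$$\mathbb E_kU_{k+1}\le U_k-\tfrac14\gamma_k(\|g_k\|^2+e_k^2)+C\gamma_k^2\mathbb E_k\|\zeta_k\|^2.\tag{B.2}$$

Put $\mathcal M=\|x_0\|^2+e_0^2+\mathcal V$ and $Y_k=C\,\mathbb E_k\sum_{l\ge k}\gamma_l^2\|\zeta_l\|^2$. Both $Y_k$ and $U_k+Y_k$ are nonnegative supermartingales. Hence $U_k$ converges almost surely, and
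$$\mathbb P\{\sup_kU_k>\lambda\}\le C\mathcal M/\lambda,\qquad\mathbb E\sum_k\gamma_k(\|g_k\|^2+e_k^2)\le C\mathcal M.$$
Since $U_k\le C(\|g_k\|^2+e_k^2)$ and $\sum\gamma_k=\infty$, the limit of $U_k$ is zero.

By smoothness of $h$,
$$h(x_{k+1})-h(x_k)=-\gamma_k\langle g_k,\zeta_k\rangle+R_k,\qquad\mathbb E\sum_k|R_k|\le C\mathcal M.$$
For each $\lambda$, the martingale $\sum_k\gamma_k\langle g_k,\zeta_k\rangle\mathbf 1_{\{U_k\le\lambda\}}$ has second moment at most $C\lambda\mathcal V$, so it converges. As $\sup_kU_k<\infty$, the values $h(x_k)$ converge almost surely to some $t$. By (B.1), $x_k\to\bar x(t)$, which is a critical point.

With no noise and a constant step, (B.2) gives $U_{k+1}\le(1-c\gamma_0)U_k$. The step lengths then decay geometrically. This proves part 1.

For $\lambda\ge\mathcal M$, the inequalities of Markov and Doob show that, with probability at least $1-C\mathcal M/\lambda$, we have $U_k\le\lambda$ and $|h(x_k)|\le3\lambda$ for all $k$. Then (B.1) with $t=0$ gives $\|x_k\|^2\le C\lambda$. This proves part 2. □

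### B.2 Proof of Theorem 4.2(2)

Let $\phi:\mathbb R^8\to[0,1]$ be smooth, equal to $1$ on $B(0,1)$, and supported in $B(0,2)$. Define
$$P_R(x)=\phi(x/R)h(x)+\tfrac12(1-\phi(x/R))\|x\|^2,\qquad f_R(x,y)=P_R(x)-\tfrac12\|y-x\|^2.\tag{B.3}$$
We have $|h(x)|\le\|x\|^2/2$ and $\|\nabla h(x)\|\le\|x\|$. Hence $P_R\ge-2R^2$, and all the $f_R$, together with $f_\infty=h(x)-\frac12\|y-x\|^2$, share absolute constants $\ell\ge1$ and $\mu=1$.

Choose $a>0$ with $a\gamma_0\le c_0/(\kappa^2\ell)$. Algorithm 1 on $af_R$, with smoothness constant $a\ell$, equals Algorithm 1 on $f_R$ with steps $a\gamma_k$ and noise $\zeta_k/a$. Its total variance is $8\sigma^2\sum\gamma_k^2<\infty$. It agrees with the run on $f_\infty$ until it leaves $B(0,R)$. Theorem 4.1 gives the claim for large $R$. □

## C The Free-Energy Inequality and Avoidance

We interpolate each step continuously, as in analyses of Langevin Monte Carlo (Vempala & Wibisono, 2019; Balasubramanian et al., 2022). In place of the Fisher information we use a test vector field. For $T>0$ and a locally Lipschitz $V:\mathbb R^n\to\mathbb R^n$ with $\|V\|+\|DV\|\le C(1+\|x\|)$, put
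$$\mathcal DV=T\operatorname{div}V-\langle V,\nabla P\rangle=Te^{P/T}\operatorname{div}(e^{-P/T}V),\qquad Q_V=\|V\|^2+\mathcal DV.$$

**Lemma C.1.** *Let $(X,b)$ be square-integrable, where $X$ has a bounded density. Let $X_t=X-tb+\sqrt{2T}\,\mathsf B_t$ for an independent Brownian motion $\mathsf B$. Then*
$$\mathbb E[P(X_\gamma)-P(X)]-T[\mathrm{Ent}(X_\gamma)-\mathrm{Ent}(X)]\le\int_0^\gamma\mathbb E\Big[\tfrac12\|b-\nabla P(X_t)\|^2+2Q_V(X_t)\Big]dt.$$

*Proof.* Bounded densities and finite second moments make all entropies below finite. Put $\beta=2V-\nabla P$. Let $Y=X_t$ and $Y'=X_{t+\tau}=Y-\tau b+\sqrt{2T\tau}\,\xi$, where $\xi$ is standard Gaussian and independent of $(Y,b)$.

Conditioning on $b$ gives $\mathrm{Ent}(Y'\mid Y)\ge\frac n2\log(4\pi T\tau)+\frac n2$. Gibbs' inequality, against the law $N(Y'+\tau\beta(Y'),2T\tau I)$, gives
$$\mathrm{Ent}(Y\mid Y')\le\tfrac n2\log(4\pi T\tau)+\frac{\mathbb E\|\tau(b-\beta(Y'))-\sqrt{2T\tau}\,\xi\|^2}{4T\tau}.$$
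Gaussian integration by parts gives $\mathbb E\langle\xi,\beta(Y')\rangle=\sqrt{2T\tau}\,\mathbb E\operatorname{div}\beta(Y')$. By the chain rule for entropy,
$$-T[\mathrm{Ent}(Y')-\mathrm{Ent}(Y)]\le\tau\,\mathbb E\big[\tfrac14\|b-\beta(Y')\|^2+T\operatorname{div}\beta(Y')\big].$$
The expectation on the right is bounded and continuous in the time $t+\tau\in(0,\gamma]$. Summing over finer and finer partitions therefore replaces the right side by its integral.

Gaussian integration by parts also gives
$$\tfrac d{dt}\mathbb EP(X_t)=\mathbb E[-\langle b,\nabla P(X_t)\rangle+T\operatorname{div}\nabla P(X_t)].$$
The two integrands add up to $\|V-\frac12(b-\nabla P)\|^2+2\mathcal DV$, which is at most the stated integrand. □

Fix a strict saddle $\bar x$ of $P$. Take $\epsilon,r_0$ from Lemma 2.1, and put $B=B(\bar x,r_0/2)$.

**Lemma C.2.** *There is $\lambda>0$ such that, for every sufficiently small $T$, some Lipschitz $V$ satisfies $Q_V\le\lambda T(\frac14-\mathbf 1_B)$ almost everywhere.*

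*Proof.* Let $A^2=32nL$, $A'=A+2L$ and $B'=\{x\in B:\|\nabla P(x)\|\le A\sqrt T\}$. Take a smooth partition of unity $\{\phi_z\}$ indexed by $z\in\sqrt{T/n}\,\mathbb Z^n$, with $\phi_z$ supported in $B(z,\sqrt T)$. Let $\mathcal C$ be the set of lattice points within $\sqrt T$ of $B'$. For these points, $\|\nabla P(z)\|\le(A+L)\sqrt T$.

Let $R\ge1$, and suppose $R\sqrt T\le r_0/2$. For $z\in\mathcal C$, Lemma 2.1 gives $a_z$ with $\|a_z\|=R\sqrt T$ and $P(z+a_z)\le P(z)-\epsilon R^2T$. Define
$$V_0(x)=-\sum_{z\in\mathcal C}e^{A'+(P(x)-P(z))/T}\,a_z\int_0^1\phi_z(x-ta_z)\,dt.$$
Then
$$\mathcal DV_0(x)=T\sum_{z\in\mathcal C}e^{A'+(P(x)-P(z))/T}\big[\phi_z(x-a_z)-\phi_z(x)\big].$$
By smoothness, the exponent is nonnegative where $\phi_z(x)\ne0$. It is at most $2A'+LR-\epsilon R^2$ where $\phi_z(x-a_z)\ne0$. At most $C_nR^n$ indices contribute at any $x$. A large $R$, independent of $T$, therefore gives
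$$\mathcal DV_0\le T(\tfrac1{16}-\mathbf 1_{B'}).$$
The exponents in $V_0$ are bounded independently of $T$ on their supports, so $\|V_0\|\le C_2\sqrt T$.

Next, $V_1=2\nabla P/A^2$ satisfies $\mathcal DV_1\le T/16-2\|\nabla P\|^2/A^2$. Since $\|\nabla P\|^2/A^2\ge T$ on $B\setminus B'$,
$$\mathcal D(V_0+V_1)\le T(\tfrac18-\mathbf 1_B)-\|\nabla P\|^2/A^2.$$
Take $V=\lambda(V_0+V_1)$ with $\lambda=\min\{1/(16C_2^2),A^2/8\}$. □

Let $B_0$ be the ball about $\bar x$ of radius $\min\{r_0/4,1/(4\kappa^2\ell)\}$. By (3.1), if the iterates eventually stay in $B_0$, then eventually $e_k\le1$.

**Proposition C.1.** *Let the noise be Gaussian, $\gamma_k\downarrow0$ and $p\ge2$. There are $C,i_0$ such that the following holds for all $j>i\ge i_0$ and $\omega>0$. Let $A_k$ be the event that $x_l\in B_0$, $e_l\le1$ and $|P(x_l)-P(\bar x)|\le\omega$ for all $i\le l\le k$. Then, with sums over $i\le k<j$,*
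$$\mathbb P(A_j)\sum\gamma_k^2\le C\Big[\omega+\gamma_i\log\frac1{\gamma_i}+\sum\gamma_k^3+\Big(\sum\gamma_k^p\Big)^{1/p}\Big].$$

*Proof.* We may assume $\mathbb P(A_j)>0$. For an event $A$, write $H(X;A)=-\int\rho\log\rho$, where $\rho$ is the density of the measure $\mathbb P(\{X\in\cdot\}\cap A)$.

Apply Lemmas C.1 and C.2 conditionally on $A_k$, with $X=x_k$, $b=b_k$ and $T=T_k:=\sigma^2\gamma_k/2$. Then $X_{\gamma_k}$ has the law of $x_{k+1}$. On $A_k$ the vector $b_k$ is bounded, so $\mathbb E_k\|X_t-x_k\|^2\le C\gamma_k^2$. For large $k$, it follows that $X_t\in B$ with conditional probability at least $3/4$. Multiplying by $\mathbb P(A_k)$, we obtain
$$\begin{aligned}\lambda T_k\gamma_k\mathbb P(A_k)\le{}&\mathbb E\big[\mathbf 1_{A_k}(P(x_k)-P(x_{k+1}))\big]+\gamma_k\mathbb E[\mathbf 1_{A_k}e_k^2]\\&+T_k\big[H(x_{k+1};A_k)-H(x_k;A_k)\big]+C\gamma_k^3.\end{aligned}$$
We sum over $k$ and bound the first three terms in turn.

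*Function values.* The sum telescopes to at most $2\omega+\max_k\mathbf 1_{A_k}|P(x_{k+1})-P(x_k)|$. Bounding the maximum by the $\ell_p$ norm shows that its expectation is at most $C(\sum\gamma_k^p)^{1/p}$.

*Tracking errors.* By (3.2), $u_k=\mathbb E[\mathbf 1_{A_k}e_k^2]$ satisfies $u_{k+1}\le(1-\frac1{2\kappa})u_k+C\gamma_k^2$, and $u_i\le1$. Since the steps are nonincreasing, $\sum\gamma_ku_k\le C(\gamma_i+\sum\gamma_k^3)$.

*Entropies.* Put $H_k=H(x_k;A_k)$ and $D_k=A_k\setminus A_{k+1}$. Subadditivity of $-\rho\log\rho$ gives
$$H(x_{k+1};A_k)\le H_{k+1}+H(x_{k+1};D_k).$$
Apply $-\rho\log\rho\le-\rho\log\nu+\nu$ with $\nu(x)=\upsilon e^{-\pi\|x-\bar x\|^2}$ and $\upsilon>0$. This gives
$$H(X;A)\le\pi\,\mathbb E[\mathbf 1_A\|X-\bar x\|^2]+\mathbb P(A)\log(1/\upsilon)+\upsilon.$$
The choice $\upsilon=1$ yields $H_k\le C$. The choice $\upsilon=\gamma_k^2$ yields $H(x_{k+1};D_k)\le C\mathbb P(D_k)\log(1/\gamma_k)+C\gamma_k^2$. The density of $x_i$ is at most $(2\pi\sigma^2\gamma_i^2)^{-n/2}$, so $-H_i\le C\log(1/\gamma_i)$.

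Summation by parts gives $\sum T_k(H_{k+1}-H_k)\le T_i(C-H_i)$. The events $D_k$ are disjoint, and $\gamma\log(1/\gamma)$ is increasing for small $\gamma$. The entropy terms thus total at most $C\gamma_i\log(1/\gamma_i)+C\sum\gamma_k^3$. □

*Proof of Theorem 4.2(1).* Take $p=2$ and $\omega>\max_{B_0}|P-P(\bar x)|$. For fixed $i\ge i_0$, the right side in Proposition C.1 is $o(\sum\gamma_k^2)$ as $j\to\infty$. Hence $\mathbb P(\bigcap_jA_j)=0$. A union over $i$ shows that the iterates eventually stay in $B_0$ with probability zero. □

## D Proof of Theorem 4.3

**Lemma D.1.** *Let $u_k$ be $\mathcal F_k$-measurable vectors and $a>0$. With conditional probability at least $1-C/k_0$ given $\mathcal F_{k_0}$, all $j>i\ge k_0\ge2$ satisfy*
$$\|\zeta_i\|^2\le C\log i,\qquad\sum_{k=i}^{j-1}\gamma_k\langle u_k,\zeta_k\rangle\le a\sum_{k=i}^{j-1}\gamma_k\|u_k\|^2+C\gamma_i\log i.$$

*Proof.* Fix $i$ and put $\lambda=2a/(\sigma^2\gamma_i)$. The process
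$$\exp\sum_{k=i}^{j-1}\big(\lambda\gamma_k\langle u_k,\zeta_k\rangle-\tfrac12\lambda^2\sigma^2\gamma_k^2\|u_k\|^2\big)$$
is a nonnegative martingale in $j$ with mean one. It ever exceeds $i^2$ with probability at most $i^{-2}$. Combine this with a Gaussian tail bound and sum over $i$. □

### D.1 Avoidance Below the Threshold

By Theorem 4.2, we may assume $1/2<\alpha<1$. The hypothesis lets us choose $\beta$ with $2\alpha-1<\beta<\alpha/(2\theta)$. Then
$$(2\theta-1)\beta<\alpha-\beta<1-\alpha.$$
Let $\mathcal E$ be the event that the iterates eventually stay in a ball about $\bar x$, contained in $B_0$, on which the Łojasiewicz inequality holds. Put $\Pi_k=P(x_k)-P(\bar x)$.

Apply Lemma D.1 with $u_k=-g_k$ and $a=1/2$. Almost surely on $\mathcal E$, (3.2) gives $e_k^2\le C\gamma_k^2\log k$ for large $k$. Smoothness then gives, for all large $i<j$,
$$\Pi_j\le\Pi_i-\sum_{k=i}^{j-1}\gamma_k\big(c|\Pi_k|^{2\theta}-C\gamma_k\log k\big)+C\gamma_i\log i.$$
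Since $\beta\le2\theta\beta<\alpha$, the following holds for large $N$. If $N\le i<j$ and $|\Pi_k|\ge\Theta\ge\frac12N^{-\beta}$ for all $i<k<j$, then
$$\Pi_j\le\Pi_i+\tfrac14N^{-\beta}-c\,\Theta^{2\theta}\sum_{i<k<j}\gamma_k.\tag{D.1}$$

*Lower bound.* Suppose $\Pi_i\le-N^{-\beta}$ for some $i\ge N$. Induction with (D.1) gives $\Pi_j\le-\frac34N^{-\beta}$ for all $j>i$. Then (D.1) forces $\Pi_j\to-\infty$, which is impossible on $\mathcal E$.

*Upper bound.* Put $M_N=\max\{N^{-\beta},\sup_{k\ge N}\Pi_k\}$. Suppose that $j\ge2N$ and $\Pi_j\ge N^{-\beta}$, and take $\Theta=\Pi_j/2$. No $i\in[N,j)$ has $\Pi_i<\Theta$, because the last such $i$ would contradict (D.1). So (D.1) applies with $i=N$, and for large $N$,
$$\Pi_j\le\tfrac54M_N-cN^{1-\alpha-(2\theta-1)\beta}\,\Pi_j\le\tfrac54M_N-4\Pi_j.$$
Thus $M_{2N}\le\max\{N^{-\beta},M_N/4\}$. Since $\beta<1$, we get $M_N\le2N^{-\beta}$ for all large powers of two $N$.

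Consequently, almost surely on $\mathcal E$, the event of Proposition C.1 with $i=N$, $j=2N$ and $\omega=2N^{-\beta}$ occurs for all large powers of two. Choose $p$ with $1/p<1-\alpha$. The probability of that event is at most
$$CN^{2\alpha-1}\big(N^{-\beta}+N^{-\alpha}\log N+N^{1-3\alpha}+N^{1/p-\alpha}\big)\longrightarrow0.$$
Fatou's lemma gives $\mathbb P(\mathcal E)=0$. □

### D.2 Capture Above the Threshold

Here $\theta>1/2$. Evaluate the functions of Proposition A.1 at $w=\|x\|^{2\theta}$, and call the results $P(x)$, $W(x)$ and $\varrho(x)$. Near the origin, $\|x\|^{2\theta}\le\varrho\le2\|x\|$.

The chain-rule terms involving $w$ are $O(\varrho\|x\|^{2\theta-1})$ in the gradients and $O(\|x\|^{2\theta-1})$ in the Hessians. Hence, on a small ball $B$ about $0$, the functions $P$ and $W$ have Lipschitz gradients, $P$ is strongly concave along $\mathbf e_8$, and
$$\|\nabla P\|\asymp\varrho,\qquad\|\nabla W\|\le C\varrho,\qquad\langle\nabla W,\nabla P\rangle\ge c\varrho^2-C\|x\|^{4\theta}.$$
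Since $|P|\le C\|x\|^2$, the origin is an isolated critical point and a uniform saddle with exponent $\theta$. Shrink $B$ and extend $P$ by a cutoff as in (B.3). Take $f=P(x)-\frac12y^2$, so that Algorithm 1 is SGD on $P$.

Put $F=P-KW$ with $K$ large. By property 4, $\|x\|^2\le C(\varrho^2+|F|)$. As $4\theta>2$, shrinking $B$ once more gives
$$-\langle\nabla F,\nabla P\rangle\ge\varrho^2-C|F|^{2\theta}\quad\text{on }B,\qquad\|x\|^2\le CP(x)\quad\text{on }B\cap\{F>0\}.\tag{D.2}$$

Write $F_k,P_k,\varrho_k$ for the values at $x_k$, and put $\tau_i=Ci^{1-2\alpha}\log i$. Apply Lemma D.1 to $\mathbf 1_B\nabla F$ and $-\mathbf 1_B\nabla P$, evaluated at $x_k$, with small $a$. For large $k_0$, with conditional probability at least $1/2$, the following holds whenever $k_0\le i<j$ and $x_i,\dots,x_j\in B$:
$$F_j\ge F_i-C\sum_{k=i}^{j-1}\gamma_k|F_k|^{2\theta}-\tau_i,\qquad P_j\le P_i-c\sum_{k=i}^{j-1}\gamma_k\varrho_k^2+\tau_i.\tag{D.3}$$

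At $\bar x(t)$, both $F$ and $P$ equal $t+O(|t|^{2\theta})$. For small $t>0$ there is therefore a nonempty open set $O\subset B$ on which $t/2<F\le P<2t$. By (D.2), we may also arrange that $B\cap\{F>0,\ P\le3t\}\subset\frac12B$. The law of $x_{k_0}$ has an everywhere positive density. So, with positive probability, $x_{k_0}\in O$ and the event of Lemma D.1 occurs. We work on this intersection.

The hypothesis lets us choose $\beta$ with $(1-\alpha)/(2\theta-1)<\beta<2\alpha-1$. Take $k_0$ large. We show by induction that $F_j>0$ and $x_j\in\frac12B$ for all $j\ge k_0$.

Suppose this holds before time $j$. Then $x_j\in B$, because the last step is short. Let $i<j$ be the last index with $F_i\ge i^{-\beta}$; the index $k_0$ qualifies. By (D.3),
$$F_j\ge(1-C\gamma_i)F_i-C\sum_{k>i}k^{-\alpha-2\theta\beta}-\tau_i\ge\tfrac12i^{-\beta}-o(i^{-\beta})>0.$$
Also $P_j\le2t+\tau_{k_0}\le3t$, so $x_j\in\frac12B$. This completes the induction.

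Since $P_j>0$, (D.3) gives $\sum\gamma_k\varrho_k^2<\infty$. Hence $\liminf\|x_k\|=0$, and so $\liminf P_k=0$. The bound $P_j\le P_i+\tau_i$ then gives $P_j\to0$, and (D.2) gives $x_j\to0$. □

## E Oracle Complexity

### E.1 Proof of Theorem 4.4

Constants $C$ here are absolute and independent of $c_1$.

*A test field.* Let $\mathcal B$ be the set of points that violate the curvature condition in Definition 2.1, and let $\mathcal C$ be its open $\delta/2$-neighborhood. A countable subcover gives a measurable choice of unit vectors $d_z$, $z\in\mathcal C$, such that $\partial_z^2P\le-\varepsilon_2$ almost everywhere on $B(z,\delta/2)$. Here $\partial_z$ is the derivative in $x$ along $d_z$.

Put $a=\delta/(4\sqrt n)$. Let $\chi(x)=\prod_ia^{-1/2}\cos(\pi x_i/2a)$ on $[-a,a]^n$, and $\chi=0$ elsewhere. Then $\chi$ is supported in $B(0,\delta/4)$, with $\int\chi^2=1$ and $\int\|\nabla\chi\|^2=4\pi^2n^2/\delta^2$. With $\chi_z=\chi(\cdot-z)$, define
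$$V=\tfrac12\int_{\mathcal C}\chi_z^2\,(\partial_zP)\,d_z\,dz.$$
The Cauchy–Schwarz inequality and completion of the square give
$$\begin{aligned}Q_V&\le\int_{\mathcal C}\Big[-\tfrac14\chi_z^2(\partial_zP)^2+T\chi_z\,\partial_z\chi_z\,\partial_zP+\tfrac T2\chi_z^2\partial_z^2P\Big]dz\\&\le\frac{4\pi^2n^2T^2}{\delta^2}-\frac{T\varepsilon_2}2\mathbf 1_{\{\operatorname{dist}(\cdot,\mathcal B)<\delta/4\}}.\end{aligned}\tag{E.1}$$

*First-order bounds.* Let $\bar G=\frac1N\sum_{k=0}^N\mathbb E\|g_k\|^2$ and $\bar E=\frac1N\sum_{k=0}^N\mathbb Ee_k^2$. Since $\gamma L\le1$,
$$\mathbb EP(x_{k+1})\le\mathbb EP(x_k)-\tfrac\gamma2\mathbb E\|g_k\|^2+\tfrac\gamma2\mathbb Ee_k^2+LnT\gamma.$$
Sum this inequality and (3.2), using $\kappa\gamma e_0^2\le\Delta$:
$$\bar G\le\frac{2\Delta}{\gamma N}+\bar E+4LnT,\qquad\bar E\le\frac{2\Delta}{\gamma N}+8c_1\varepsilon_2\Big(\frac{\gamma\bar G}n+4T\Big).$$
As $\Delta/(\gamma N)\le c_1T\varepsilon_2$, we obtain $\bar G\le CLnT$ and $\bar E\le Cc_1T\varepsilon_2$.

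Let $X_{k,t}$ be the interpolation of step $k$ in Lemma C.1. The average over $k$ of $\sup_{t\le\gamma}\mathbb E\|X_{k,t}-x_k\|^2$ is at most $CnT\gamma$. Hence $\mathbb E\|x_{N+1}-x_0\|^2\le CN^2nT\gamma$. The iterate $x_1$ is Gaussian with covariance $2T\gamma I$, and Gaussians maximize entropy for a given second moment. So
$$\mathrm{Ent}(x_{N+1})-\mathrm{Ent}(x_1)\le Cn\log N.$$
We also have $\mathbb EP(x_1)-P^\star\le2\Delta+nT$.

*The second-order bound.* Let $\bar p$ be the average, over $1\le k\le N$ and $t\in[0,\gamma]$, of $\mathbb P\{\operatorname{dist}(X_{k,t},\mathcal B)<\delta/4\}$. Sum Lemma C.1, insert (E.1), and divide by $\gamma N$:
$$T\varepsilon_2\bar p\le C\,\frac{\Delta+nT\log N}{\gamma N}+\bar E+CL^2nT\gamma+\frac{Cn^2T^2}{\delta^2}\le Cc_1T\varepsilon_2.$$
By Markov's inequality, the chosen iterate fails Definition 2.1 with probability at most
$$\bar p+CnT\gamma/\delta^2+\bar G/\varepsilon_1^2\le Cc_1.$$
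This is at most $0.1$ for small $c_1$. □

### E.2 Proof of Proposition 4.1

Put $R=\sqrt{\Delta/2}$. Split $x=(x',x'')\in\mathbb R^8\times\mathbb R^{n-8}$, and take $f=f_R(x',y)+\frac12\|x''\|^2$, with $f_R$ from (B.3). Then $P(0)-P^\star\le\Delta$.

The pair $(x',y)$ follows Algorithm 1 on $f_R$. Its total noise variance over $N$ steps is at most $8Nr^2/n$. Set the noise to zero after step $N$ and apply Theorem 4.1(2). If $N\le cn\Delta/r^2$, then with probability at least $1/2$ we have $\|x_k'\|<R/2$ for all $k\le N$. Since $\delta<R/2$, every $A\in\partial_\delta^2P(x_k)$ then satisfies $\langle A\mathbf e_8,\mathbf e_8\rangle\le-c_0<-\varepsilon_2$. □
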